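\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\I}{\mathcal I}

\begin{document}
\title{Accuracy and capacity of Boolean-weight optimization for hardware reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Accuracy and capacity of Boolean-weight optimization}
\institute{}
\maketitle

\begin{abstract}
Boolean readout weights are cheap to build and can be trained from a one-bit reward, but they are expected to be less accurate than real weights.
Here, we prove that suitable amplitude statistics remove this loss.
Each of the $N$ neurons receives a fixed log-uniform gain, drawn independently of the task, and Coordinate Descent tests every weight once on a linearly filtered error.
For every task, these $N$ epochs attain the optimal value of real-valued ridge regression, on average and up to a factor close to one.
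The only condition on the reservoir is that $N/\ln N$ exceed a multiple of its integrated leverage, and a volume bound shows that this is nearly optimal when the leverages are comparable.
We also determine the limit for all gains and all training methods.
Up to lower-order and conditioning terms, the number of bits of precision of a Boolean readout equals the number of disjoint bases formed by the neurons' responses.
\end{abstract}

\section{Introduction}

Physical neural networks (NNs) are much easier to operate than to inspect.
Reservoir Computing \cite{jaeger} suits them because only a linear readout is trained.
Bueno et al.\ \cite{bueno} and Andreoli et al.\ \cite{noise} reduced this readout to its simplest form, with one micro-mirror per photonic neuron.
They trained it by Coordinate Descent (CD): a mirror is flipped, and the flip is kept if the measured error falls.

Andreoli, Chr\'etien, Porte and Brunner \cite{source} studied the exponential learning curves and the linear training times seen in these experiments.
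Their analysis concerns the approach to a local minimizer and does not bound the error of that minimizer.
They expect Boolean learning to be less accurate than gradient-based learning.
They also propose, as a direction for future work, to exploit the interplay between the neurons' amplitude statistics and the update rule.

Here, we show that this interplay decides the accuracy.
With log-uniform amplitudes, visited from bright to dark, a single sweep of Boolean CD competes with the \emph{global} optimum over \emph{real} weights (Theorem~\ref{thm:main}).
The reservoir's response is an arbitrary deterministic matrix, and no condition number enters.
With the unfiltered error, the same amplitudes give exponential convergence towards the least-squares optimum (Theorem~\ref{thm:plain}).
Finally, we find the best precision that any amplitudes can give to any reservoir, including the leading constant (Theorem~\ref{thm:cap}).

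\section{Boolean evolutionary learning with fixed gains}\label{sec:alg}

Let $a_i\in\R^T$ be the response of neuron $i$ to the $T$ training inputs, that is, the $i$-th column of the matrix $\mathcal E$ of \cite{source}.
Neuron $i$ reaches the detector through a fixed gain $g_i\in\R$ and a trainable weight $W_i\in\{0,1\}$.
For a target $\T$, the output and the error are
\[
y(W)=\sum_{i=1}^N W_i\,g_i\,a_i,\qquad \Phi(W)=\|\T-y(W)\|^2 .
\]
The gains are set once, before the task is known.

\subsection{The graded learning algorithm}

Learning starts from $W^{(0)}=0$ and lasts $N$ epochs.
It uses a uniformly random permutation $l$ of the neurons, drawn together with the gains, and positive definite matrices $M_0,\dots,M_N$, which we call filters.
We write $\|r\|_M^2=r^\top Mr$.
Epoch $k$ has three parts.

\begin{description}
\item[I. Mutation.] Obtain $\widetilde W$ from $W^{(k-1)}$ by inverting weight $l(k)$.
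\item[II. Error and reward signals.] The reward is $1$ if
\[
\|\T-y(\widetilde W)\|_{M_k}<\|\T-y(W^{(k-1)})\|_{M_k},
\]
and $0$ otherwise.
\item[III. Descent action.] Set $W^{(k)}=\widetilde W$ if the reward is $1$, and $W^{(k)}=W^{(k-1)}$ otherwise.
\end{description}

When the filters are multiples of the identity, this is the reward of \cite{source}, which we call the \emph{plain} reward.
The greedy selector of \cite{source} discourages repeated visits during $N$ epochs, and the permutation excludes them.

\subsection{Gains and filters in hardware}

A gain is a passive attenuation, and its sign can be realized by balanced detection.
Alternatively, note that $W_ig_i=(1-W_i)|g_i|-|g_i|$ for $g_i<0$.
Random signs are therefore equivalent to positive gains and a random initial mirror pattern, with the output measured relative to its initial value.
Log-uniform amplitudes arise naturally in optics: the log-intensity of a Gaussian beam at a uniform point of a centered disc is uniform.

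The filters act on the detected output trace and do not depend on the task.
They are functions of the matrix $\Sigma$ defined below.
Up to a factor, $\Sigma$ is the covariance of the output under uniformly random weights and unit gains.

\section{Coordinate Descent and subset sum methods}

Random CD over real variables has a well-developed theory, with rates governed by a condition number \cite{leventhal,nesterov}.
Steps spread over a geometric range are a known substitute for a line search \cite{golovin}.
In one dimension, Dietzfelbinger et al.\ \cite{blind} showed that the harmonic step distribution is optimal for blind search, and that its time is quadratic in the number of bits gained.
Proposition~\ref{prop:need}(b) below is a vector analogue of their lower bound.

For real weights on independent random features, Bach \cite{bach} showed that order $d\ln d$ features give squared error of order $\lambda$, where $d$ is the maximal ridge leverage at level $\lambda$.
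With coefficients of equal size, the usual guarantees for the squared error are of order $1/N$ for sampling and, at best, about $1/N^2$ for discrepancy methods such as kernel thinning \cite{thinning}.
Greedy quantization \cite{lybrand} rounds real weights that have already been trained.

Exponential accuracy from discrete coefficients is known for random dictionaries.
Geometric amplitudes give it in sparse regression codes \cite{sparc} and in beta duals of Gaussian frames \cite{chou}.
The closest idea to ours is that of Orseau, Hutter and Rivasplata \cite{orseau}, who approximate a scalar greedily by a subset of log-uniform numbers.
We apply such amplitudes to arbitrary vectors, and use a changing filter to remove the dependence on conditioning.

Boolean outputs are subset sums.
Lueker \cite{lueker} proved that $O(\ln(1/\epsilon))$ uniform random numbers approximate every point of an interval within $\epsilon$; see \cite{kumar} for a recent discrete version.
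For Gaussian vectors in dimension $n$, without gains, Becchetti et al.\ \cite{becchetti} obtained the bound $O(n^3\ln(1/\epsilon)\ln(n/\epsilon))$ by a second moment argument.
Theorem~\ref{thm:cap} allows gains and treats every system of vectors.
Its proof also uses a second moment, together with the rescaling of Barthe and Forster \cite{barthe,forster} and a squaring argument from the theory of covering codes \cite{cohen}.

\section{Analysis of the algorithm}

The part of $\T$ orthogonal to the neurons is the error of the best real-valued readout, and it affects no decision of the algorithm.
We discard it and identify the span of the neurons with $\R^n$, where $1\le n\le\min(N,T)$.
Thus $\Phi$ is the \emph{excess error over real-valued least squares}.
We assume $N\ge4$ and write $C$ for absolute constants.

Let $\Sigma=\frac1N\sum_i a_ia_i^\top$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_n>0$.
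Our benchmark is the optimal value of ridge regression,
\[
R_\lambda(\T)=\min_{c\in\R^N}\Big\|\T-\frac1N\sum_i c_ia_i\Big\|^2+\frac\lambda N\|c\|^2
=\lambda\,\T^\top(\Sigma+\lambda I)^{-1}\T .
\]

\begin{definition}
The integrated leverage of the reservoir at level $\lambda>0$ is
\[
\I(\lambda)=\int_0^{1/\lambda}b(\tau)\,d\tau,\qquad
b(\tau)=\max_i\ a_i^\top(I+\tau\Sigma)^{-1}a_i .
\]
\end{definition}
If the maximum is replaced by the average over $i$, the integral equals $\ln\det(I+\Sigma/\lambda)$.

\subsection{The main algorithm}

We now specify the gains and the filters.
Write $g^{(k)}=g_{l(k)}$ for the gain of the neuron visited at epoch $k$.

\begin{definition}
Fix an error ceiling $\Delta>0$, a width $L\ge2\ln N$, and numbers $B_k\ge\max_i\|a_i\|_{M_k}^2$.
Put $G_k=3\sqrt{\Delta/B_k}$.
The gains are \emph{graded} if the $g^{(k)}$ are symmetric, independent of each other and of $l$, and $\ln|g^{(k)}|$ is uniform on a fixed interval of length $L$ containing $[\ln(G_k/N^2),\ln G_k]$.
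\end{definition}

Given $\lambda>0$ and $\eta\in[0,1]$, set $\tau_0=1/((1+\eta)\lambda)$ and
\begin{equation}\label{eq:schedule}
\begin{gathered}
\tau_k=\max\Big\{0,\ \tau_{k-1}-\frac1{17L\,b(\tau_{k-1})}\Big\},\\
M_k=\big(I+\tau_k(\Sigma-\eta\lambda I)\big)^{-1},\qquad B_k=2b(\tau_k).
\end{gathered}
\end{equation}
The scales $G_k$ are non-increasing.
The early filters ignore the directions in which the reservoir responds strongly, so the bright neurons are spent on the weak directions.
The dark neurons then repair the resulting errors in the strong directions.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $\lambda>0$ and $0<\eta\le1$, and consider any reservoir such that
\begin{equation}\label{eq:size}
N\ge36L\,\big(1+\I(\eta\lambda)\big).
\end{equation}
Use the filters \eqref{eq:schedule} and graded gains. Then, for every target $\T$,
\[
\EE\min\big\{\Phi(W^{(N)}),\Delta\big\}\le(1+\eta)\,R_\lambda(\T)+\frac{2\Delta}{N^2}.
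\]
In particular, $\Phi(W^{(N)})<\Delta$ with probability at least $1-(1+\eta)R_\lambda(\T)/\Delta-2/N^2$.
\end{theorem}

One may always take $L=2\ln N$.
The proof also applies to independent neurons in a function space, where $\Phi$ is the population error and the reward is computed from the population residual.

\begin{corollary}\label{cor:power}
Let the neurons be independent copies of a bounded, nonzero random element $a$ of a separable Hilbert space, and define $\Sigma=\EE[a\otimes a]$.
Suppose that, almost surely, $\langle a,(\Sigma+tI)^{-1}a\rangle\le At^{-1/\alpha}$ for all $t>0$, where $A,\alpha>0$.
For every $\delta\in(0,1)$ there are filters and graded gains with the following property.
For each target $\T=\EE[c\,a]$ with $c$ a real random variable and $\EE c^2\le1$,
\[
\Phi(W^{(N)})\le\frac1\delta\Big(\frac{144\,\alpha A\ln N}{N}\Big)^{\alpha}
\]
with probability at least $1-\delta-N^{-3}$.
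\end{corollary}

At fixed confidence, this is the rate that \cite{bach} gives for optimal real weights.
The exponent $\alpha$ can be arbitrarily large.

For the plain reward we obtain an exponential learning curve.

\begin{theorem}\label{thm:plain}
Let $\kappa=\max_i\|a_i\|^2/\sigma_n$ and $\rho=(1+\frac1{8L\kappa})^{-1}$, and assume $N\ge96\kappa\ln N$.
Use $M_k=\rho^{-k}I$ and graded gains with $B_k=\rho^{-k}\max_i\|a_i\|^2$.
Then, for every target, with probability at least $1-\|\T\|^2/\Delta-2/N^2$,
\[
\Phi(W^{(k)})\le\Delta\,\rho^{k}\qquad\text{for all }k\le N/2 .
\]
\end{theorem}

\subsection{The capacity of a Boolean readout}

We now allow arbitrary gains and unlimited computation, and require one set of gains to serve all tasks.
The best possible precision is
\[
\epsilon_*=\inf_{g\in\R^N}\ \sup_{\|\T\|\le1}\ \min_{W\in\{0,1\}^N}\|\T-y(W)\| .
\]

\begin{definition}
The strength of the reservoir is
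\[
\nu=\min_{V}\frac{\#\{i:a_i\notin V\}}{n-\dim V},
\]
where $V$ ranges over the proper linear subspaces of $\R^n$.
\end{definition}

Edmonds' base packing theorem \cite{edmonds} states that the largest number of disjoint bases of $\R^n$ among the $a_i$ is $\lfloor\nu\rfloor$.
For neurons in general position, $\nu=N/n$.

Positive rescalings of the neurons can be absorbed into the gains.
For $\nu\ge2$, call a rescaling \emph{balanced} if it achieves $\max_i a_i^\top\Sigma^{-1}a_i\le N/(\nu-1)$.
One always exists, by Lemma~\ref{lem:balance}.
Let $\chi=\sigma_1/\sigma_n$ be the condition number after any balanced rescaling.

\begin{theorem}\label{thm:cap}
For every reservoir with $\nu\ge2$,
\[
\nu-C\big(\sqrt{\nu\ln\nu}+\ln N\big)-\tfrac12\log_2\chi\ \le\ \log_2\frac1{\epsilon_*}\ \le\ \nu .
\]
If targets and errors are measured in the norm $\|\cdot\|_{\Sigma^{-1}}$ of a balanced rescaling, the same bounds hold without the term in $\chi$.
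\end{theorem}

Thus $\epsilon_*=2^{-(1-o(1))\nu}$ whenever $\nu/\ln(N\chi)\to\infty$.
In general position, $N$ mirrors are then worth $n$ digital weights of $N/n$ bits each.
On each task, a single sweep comes within a factor $O(\ln N)$ of this exponent.

\begin{corollary}\label{cor:exp}
If $\nu-1\ge144\ln N$, then after a balanced rescaling there are filters and graded gains such that, for each $\|\T\|\le1$, with probability at least $1-5/N$,
\[
\Phi(W^{(N)})\le N\chi\,\exp\Big(-\frac{\nu-1}{144\ln N}\Big).
\]
\end{corollary}

\section{Discussion}

Condition \eqref{eq:size} can be compared with a volume bound.
Suppose that, for some law of the gains, every target with $R_\lambda(\T)\le\delta$ admits weights with $\Phi\le5\delta$ with probability at least $1/2$.
Theorem~\ref{thm:main} gives this guarantee.
In the span of the eigenvectors with $\sigma_j>5\lambda$, these targets form an ellipsoid with semi-axes $\sqrt{\delta(1+\sigma_j/\lambda)}$.
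By Fubini's theorem, for some gains, half of its volume is covered by $2^N$ balls of radius $\sqrt{5\delta}$. Hence
\[
N+1\ge\frac12\sum_{j:\,\sigma_j>5\lambda}\log_2\frac{\sigma_j}{5\lambda}.
\]
For fixed rank or power-law spectra, and small $\lambda$, the right side has the order of $\ln\det(I+\Sigma/\lambda)$.
If the leverages are comparable and $\eta$ is fixed, \eqref{eq:size} is then optimal up to the factor $\ln N$.

The algorithm uses a wide range of amplitudes, an order adapted to them, and a filter.
None of the three can simply be dropped.

\begin{proposition}\label{prop:need}
Consider one sweep with the plain reward and $\|\T\|=1$.
In (a) and (b), the neurons are independent and uniform on the unit sphere of $\R^n$, $n\ge3$, and independent of the gains and the order.
\begin{enumerate}
\item[(a)] If $\max_i|g_i|\le\Gamma\min_i|g_i|$ with $\Gamma\ge1$, then $\Phi(W^{(N)})\ge(4N\Gamma)^{-2}$ with probability at least $1-2Ne^{-n/8}$.
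\item[(b)] If the $g^{(k)}$ are independent with any common law, then
\[
\EE\ln\frac1{\Phi(W^{(N)})}\le C\sqrt{N/n}.
\]
\item[(c)] For any unit-norm neurons, gains and order, if $\T$ is an eigenvector of $\Sigma$ with eigenvalue at most $1/(16N^2)$, then $\Phi(W^{(N)})\ge1/4$.
\end{enumerate}
\end{proposition}

For isotropic reservoirs with $N/n$ large, an order that ignores the amplitudes therefore yields at most about $\sqrt{N/n}$ bits.
The graded order yields at least about $N/(n\ln N)$ bits, and the capacity is $N/n$ bits.

Our results have limits.
Measurements are noiseless, and exponential accuracy uses an exponential range of gains.
The guarantees for the sweep hold for each task separately, over the draw of the gains and the order.
Theorem~\ref{thm:cap} covers all tasks at once, but it uses full knowledge of the reservoir and gives no efficient training method.
The constants are not optimized and give no numerical prediction for the $961$-neuron experiment of \cite{source}.

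\section{Conclusion}

Fixed, task-independent gains allow Boolean CD to reach the accuracy of a real-valued readout with one reward bit per neuron.
The ultimate precision is set by a combinatorial invariant of the reservoir, its strength.
It remains open whether an efficient rule can attain this capacity, and what the optimal amplitudes are under detector noise.

\appendix

\section{Proof of Theorems \ref{thm:main} and \ref{thm:plain}}

Let $\EE_{k}$ denote expectation conditional on the neurons and gains visited up to epoch $k$. Put
\[
r_k=\T-y(W^{(k)}),\qquad V_k=\|r_k\|_{M_k}^2,\qquad
S_k=\EE_{k-1}\big[a_{l(k)}a_{l(k)}^\top\big].
\]
Since $W^{(0)}=0$, the residual $r_k$ depends only on the visited neurons and gains.

\begin{lemma}\label{lem:descent}
Let the gains be graded and let $K\le N$. Suppose that, with probability at least $1-q$,
\begin{equation}\label{eq:riccati}
M_{k-1}^{-1}-M_k^{-1}\preceq\frac{S_k}{2LB_k}
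\end{equation}
for all $1\le k\le K$.
Then both $\EE\min\{V_K,\Delta\}$ and $\Delta\,\PP(\max_{k\le K}V_k>\Delta)$ are at most $V_0+\Delta(N^{-3}+q)$.
\end{lemma}

\begin{proof}
Condition on a past for which $V_{k-1}\le\Delta$ and \eqref{eq:riccati} holds at epoch $k$.
Write $r=r_{k-1}$, $a=a_{l(k)}$, $g=g^{(k)}$, $M=M_k$, $B=B_k$ and $h=a^\top Mr$.

Since $aa^\top\preceq BM^{-1}$, \eqref{eq:riccati} gives $M_{k-1}^{-1}\preceq2M^{-1}$.
Hence $\|r\|_M^2\le2\Delta$ and $2|h|/B\le2\sqrt{2\Delta/B}\le G_k$.
The descent action gives
\[
\|r\|_M^2-V_k=(2gh-g^2\|a\|_M^2)_+\ge(2gh-g^2B)_+ .
\]
The gain has density $1/(2L|g|)$ on a set $g_-\le|g|\le g_+$, where $g_-\le G_k/N^2$ and $g_+\ge G_k$.
The average of the right side over $g$ is therefore
\[
\frac1{2L}\int_{g_-}^{\infty}(2|h|-xB)_+\,dx
=\frac{(2|h|-g_-B)_+^2}{4LB}
\ge\frac{h^2}{2LB}-\frac{\Delta}{N^4}.
\]
Here we used $(u-v)_+^2\ge u^2/2-v^2$ for $u,v\ge0$, then $Bg_-^2\le9\Delta/N^4$ and $4L\ge9$.

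Next we average over the neuron. By \eqref{eq:riccati},
\[
\frac{\EE_{k-1}h^2}{2LB}\ge r^\top\big(MM_{k-1}^{-1}M-M\big)r\ge r^\top(M-M_{k-1})r .
\]
The last step is the inequality $(M-M_{k-1})M_{k-1}^{-1}(M-M_{k-1})\succeq0$.
Thus the expected progress pays for the change of filter:
\[
\EE_{k-1}V_k\le V_{k-1}+\Delta/N^4 .
\]

Let $J$ be the first $k\ge0$ such that $k=K$, or $V_k>\Delta$, or \eqref{eq:riccati} fails at epoch $k+1$.
This is a stopping time, so $\EE V_J\le V_0+\Delta/N^3$.
If \eqref{eq:riccati} never fails, then either $V_J>\Delta$, or $J=K$ and $\max_{k\le K}V_k\le\Delta$.
In both cases $V_J$ dominates $\min\{V_K,\Delta\}$ and $\Delta\mathbf 1\{\max_{k\le K}V_k>\Delta\}$.
The failure event contributes at most $q\Delta$. \qed
\end{proof}

Let $d(t)=\max_ia_i^\top(\Sigma+tI)^{-1}a_i$ for $t\ge0$.

\begin{lemma}\label{lem:rest}
If $N\ge48(d(t)+1)\ln N$, then with probability at least $1-N^{-2}$ we have $S_k\succeq\frac14(\Sigma-tI)$ for all $k\le N/2$.
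\end{lemma}

\begin{proof}
We use the matrix Chernoff bound without replacement \cite[Theorem 2.2]{tropp11}.
If $m$ matrices are sampled from a family of $n\times n$ matrices $0\preceq X_i\preceq DI$ with average $I$, their sum dominates $\frac m2I$ with probability at least $1-ne^{-m/(8D)}$.

Apply it to the set $H$ of the last $m=\lceil N/2\rceil$ neurons of the permutation, with
\[
X_i=(\Sigma+tI)^{-1/2}(a_ia_i^\top+tI)(\Sigma+tI)^{-1/2},\qquad D=d(t)+1 .
\]
With probability at least $1-N^{-2}$ we get $\frac1m\sum_{i\in H}a_ia_i^\top\succeq\frac12(\Sigma-tI)$.
For $k\le N/2$, the matrix $S_k$ is the average of $a_ia_i^\top$ over a set that contains $H$ and has at most $2m$ elements. \qed
\end{proof}

\paragraph{Proof of Theorem \ref{thm:main}.}
Since $\tau_k\eta\lambda\le1/2$, we have $M_k^{-1}\succeq\frac12(I+\tau_k\Sigma)$.
Hence $M_k$ is positive definite and $\|a_i\|_{M_k}^2\le B_k$.

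Let $K$ be the first index with $\tau_K=0$.
The function $b$ is non-increasing, so $\int_{\tau_k}^{\tau_{k-1}}b\ge1/(17L)$ for $1\le k<K$.
By \eqref{eq:size},
\begin{equation}\label{eq:K}
K\le1+17L\,\I(\lambda)\le N/2 .
\end{equation}
Averaging $a_ia_i^\top\preceq b(\tau)(I+\tau\Sigma)$ over $i$ gives $\Sigma\preceq b(\tau)(I+\tau\Sigma)$.
It follows that $I+\tau_k\Sigma\succeq\frac{16}{17}(I+\tau_{k-1}\Sigma)$.
Thus $b(\tau_k)\le\frac{17}{16}b(\tau_{k-1})$, and
\[
0\le\tau_{k-1}-\tau_k\le\frac1{16L\,b(\tau_k)}=\frac1{8LB_k}.
\]
We also have $d(t)=b(1/t)/t\le\I(t)$, so Lemma~\ref{lem:rest} applies with $t=\eta\lambda$.
On its event, for all $k\le K$,
\[
M_{k-1}^{-1}-M_k^{-1}=(\tau_{k-1}-\tau_k)(\Sigma-\eta\lambda I)\preceq4(\tau_{k-1}-\tau_k)S_k\preceq\frac{S_k}{2LB_k}.
\]
Now $M_0=(1+\eta)\lambda(\Sigma+\lambda I)^{-1}$, so $V_0=(1+\eta)R_\lambda(\T)$.
Moreover, $M_k=I$ for $k\ge K$, so $\Phi(W^{(N)})\le V_K$.
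Lemma~\ref{lem:descent} with $q=N^{-2}$ gives the bound in expectation, and Markov's inequality gives the bound in probability. \qed

\paragraph{Proof of Theorem \ref{thm:plain}.}
Since $d(0)+1\le2\kappa$, Lemma~\ref{lem:rest} applies with $t=0$.
On its event, for $k\le N/2$,
\[
M_{k-1}^{-1}-M_k^{-1}=\frac{\rho^k}{8L\kappa}I=\frac{\sigma_n}{8LB_k}I\preceq\frac{S_k}{2LB_k}.
\]
Apply Lemma~\ref{lem:descent} with $K=\lfloor N/2\rfloor$, noting that $V_k=\rho^{-k}\Phi(W^{(k)})$. \qed

\paragraph{Proof of Corollary \ref{cor:power}.}
Define $b$ by an essential supremum, and use \eqref{eq:schedule} with $\eta=0$, $L=2\ln N$, $\lambda=(144\alpha A\ln N/N)^\alpha$ and $\Delta=\lambda/\delta$.
Now $S_k=\Sigma$, so Lemma~\ref{lem:rest} is not needed.
The rest of the proof of Theorem~\ref{thm:main} does not involve the dimension, and \eqref{eq:riccati} holds with $q=0$.

The hypothesis gives $b(\tau)\le A\tau^{1/\alpha-1}$, so $\I(\lambda)\le\alpha A\lambda^{-1/\alpha}=N/(72L)$.
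Hence $K\le N$, by the first inequality in \eqref{eq:K}.
By Cauchy--Schwarz, $\T\otimes\T\preceq\Sigma$, so $V_0\le\lambda$.
Lemma~\ref{lem:descent} gives the result. \qed

\paragraph{Proof of Corollary \ref{cor:exp}.}
From $(I+\tau\Sigma)^{-1}\preceq\frac{\sigma_1}{1+\tau\sigma_1}\Sigma^{-1}$ we get
\[
\I(\lambda)\le\frac N{\nu-1}\ln(1+\sigma_1/\lambda).
\]
Take $\eta=1$, $L=2\ln N$, $x=(\nu-1)/(72L)\ge1$ and $\lambda=\sigma_1/(e^x-1)$.
Both $1$ and $\I(\lambda)$ are at most $N/(72L)$, so \eqref{eq:size} holds.
Also $R_\lambda(\T)\le\lambda/\sigma_n\le2\chi e^{-x}$.
Apply Theorem~\ref{thm:main} with $\Delta=N\chi e^{-x}$. \qed

\section{Proof of Theorem \ref{thm:cap}}

\begin{lemma}\label{lem:balance}
(a) If $\|v_i\|\le1$ and $\sum_iv_iv_i^\top\succeq\mu I$, then the $v_i$ have strength at least $\mu$.
(b) Every reservoir with $\nu\ge2$ has a balanced rescaling.
\end{lemma}

\begin{proof}
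(a) If $P$ is the orthogonal projection onto $V^\perp$, then
\[
\mu(n-\dim V)\le\sum_i\|Pv_i\|^2\le\#\{i:v_i\notin V\}.
\]
(b) Let $z\in\R^N$ be the average of the indicator vectors of $\lfloor\nu\rfloor$ disjoint bases, so that $z_i<1/(\nu-1)$ for all $i$.
By the Cauchy--Binet formula,
\[
f(x):=\ln\det\sum_ie^{x_i}a_ia_i^\top=\ln\sum_{Q\text{ basis}}\det(a_i:i\in Q)^2\,e^{\sum_{i\in Q}x_i}.
\]
Hence the smooth function $f(x)-z^\top x$ is bounded below, and its gradient takes arbitrarily small values.
Choose $x$ with $\partial_if(x)\le1/(\nu-1)$ for all $i$.
After each $a_i$ is multiplied by $e^{x_i/2}$, this derivative equals $a_i^\top(N\Sigma)^{-1}a_i$. \qed
\end{proof}

\paragraph{The upper bound.}
Let $V$ attain the minimum that defines $\nu$, and put $j=n-\dim V$.
For any gains, the outputs take at most $2^{\nu j}$ values in $\R^n/V$.
If they approximate the unit ball within $\epsilon$, comparing volumes in the quotient norm gives $2^{\nu j}\epsilon^j\ge1$.
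This proves $\epsilon_*\ge2^{-\nu}$, in any norm.

\medskip
For the lower bound, random gains will cover most of a Gaussian measure, and a few reserved bases will then remove all the holes.
Since $\epsilon_*\le1$, we may assume $\nu\ge C_0\ln N$ for a large absolute constant $C_0$.

\paragraph{Step 1: reserving bases.}
After a balanced rescaling, put $v_i=\sqrt{\nu-1}\,(N\Sigma)^{-1/2}a_i$.
Then $\|v_i\|\le1$ and $\sum_iv_iv_i^\top=(\nu-1)I$.
For a set $D$ of neurons, write $A_D=\sum_{i\in D}v_iv_i^\top$.

Put each neuron in a reserve $Q$ independently with probability $16\ln N/(\nu-1)$.
By the matrix Chernoff bounds \cite[Theorem 1.1]{tropp12}, a sum of independent matrices between $0$ and $I$ with mean $uI$ lies between $\frac u2I$ and $2uI$ with probability at least $1-ne^{-u/8}-ne^{-u/3}$.
We can therefore fix $Q$ with $8\ln N\cdot I\preceq A_Q\preceq32\ln N\cdot I$.

By Lemma~\ref{lem:balance}(a) and Edmonds' theorem, $Q$ contains disjoint bases $Q_0,\dots,Q_m$, where $m=\lceil\log_2N\rceil$.
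The complement $\Omega$ of $Q$ satisfies
\[
A_\Omega\succeq\mu I,\qquad\mu=\nu-1-32\ln N .
\]
Taking traces gives $n\mu\le N$. Define
\begin{gather*}
\theta=\sqrt{\mu/\ln\mu},\qquad
\beta=2^{-\mu}\exp\big(1+\tfrac32\sqrt{\mu\ln\mu}\big),\qquad
s=\tfrac12\theta(21n\beta)^2,\\
s'=\frac1{20n},\qquad \epsilon^2=8Ns,\qquad \varrho^2=2^{-m-1}s' .
\end{gather*}
These satisfy
\begin{equation}\label{eq:ratio}
2\epsilon/\varrho\le N^{C}\,2^{-\nu}\exp\big(\tfrac32\sqrt{\nu\ln\nu}\big).
\end{equation}
If $\epsilon>\varrho$, then \eqref{eq:ratio} shows that the claimed lower bound is negative, and there is nothing to prove.
So assume $\epsilon\le\varrho$. Then $4^{-\mu}\le s\le s'/2$.

\paragraph{Step 2: a determinant estimate.}
Let $D$ be a uniform random subset of $\Omega$, and put $\Psi(t)=\EE\det(A_D+tI)^{-1/2}$. We claim that
\begin{equation}\label{eq:psi}
\Psi(2s)\le\tfrac{10}9\,\Psi(2s').
\end{equation}
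Let $x_1\le\dots\le x_n$ be the eigenvalues of $A_D+2sI$, and define
\[
F(D)=\prod_jx_j^{-1/2},\qquad
F_0(D)=\prod_j\max\{x_j,\theta\}^{-1/2},\qquad
H=\frac F{F_0}\,\mathbf 1\{x_1<\theta\}.
\]
Adding a neuron to $D$ lowers no $x_j$ and raises their sum by at most $1$.
Hence $H$ is non-increasing in $D$, and $F_0(D\cup\{i\})\ge e^{-1/(2\theta)}F_0(D)$.

Under the law on subsets proportional to $F_0$, each neuron is therefore present with probability at least $p=1/(1+e^{1/(2\theta)})$, conditionally on any information about the others.
Revealing the neurons one at a time shows that this law stochastically dominates the law $\PP_p$ of independent inclusion with probability $p$.
As $F_0\le F$, we obtain
\begin{equation}\label{eq:bad}
\begin{split}
\EE\big[F\,\mathbf 1\{x_1<\theta\}\big]&=\EE[F_0H]\le\Psi(2s)\,\EE_pH\\
&\le\Psi(2s)\sum_{k=1}^n\Big(\frac\theta{2s}\Big)^{k/2}\PP_p(x_k<\theta).
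\end{split}
\end{equation}

To bound the last probability, let $X_i$ be the $k$-th additive compound of $v_iv_i^\top$, acting on $\bigwedge^k\R^n$.
The additive compound depends linearly on the matrix, and its eigenvalues are the sums of $k$ eigenvalues with distinct indices.
Thus $0\preceq X_i\preceq I$ and $\sum_{i\in\Omega}X_i\succeq k\mu I$.
Moreover, $x_k<\theta$ implies $\lambda_{\min}(\sum_{i\in D}X_i)<k\theta$.

For independent symmetric matrices $Y_i$ and $\omega>0$, the master tail bound \cite[Theorem 3.6]{tropp12} reads
\[
\PP\Big(\lambda_{\min}\Big(\sum_iY_i\Big)\le t\Big)\le e^{\omega t}\,\mathrm{tr}\exp\Big(\sum_i\ln\EE e^{-\omega Y_i}\Big).
\]
Take $Y_i=\mathbf 1\{i\in D\}X_i$ and $\omega=\ln\mu$.
Then $\ln\EE_pe^{-\omega Y_i}=\phi(X_i)$, where $\phi(x)=\ln(1-p+pe^{-\omega x})$.
This function is convex with $\phi(0)=0$, so $\phi(X_i)\preceq\phi(1)X_i$.
Also $\phi(1)<0$ and
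\[
e^{\phi(1)}\le(1-p)(1+1/\mu)\le\tfrac12\exp\Big(\frac1{2\theta}+\frac1\mu\Big).
\]
Therefore
\[
\PP_p(x_k<\theta)\le\binom nk\big(e^{\omega\theta+\mu\phi(1)}\big)^k\le(n\beta)^k .
\]
By the choice of $s$, the sum in \eqref{eq:bad} is at most $\sum_{k\ge1}21^{-k}=1/20$.

On the complementary event, $x_1\ge\theta\ge1$, so $F\le(1+2s')^{n/2}\det(A_D+2s'I)^{-1/2}$.
Altogether $\Psi(2s)\le\frac1{20}\Psi(2s)+e^{1/20}\Psi(2s')$, which gives \eqref{eq:psi}.

\paragraph{Step 3: covering most of a Gaussian measure.}
Give the neurons of $\Omega$ independent standard Gaussian gains.
Let $y_W=\sum_{i\in\Omega}W_ig_iv_i$, let $\varphi_t$ be the density of $\mathcal N(0,tI)$, and put
\[
f_t(x)=2^{-|\Omega|}\sum_{W\in\{0,1\}^\Omega}\varphi_t(x-y_W).
\]
If $W$ and $W'$ differ exactly on $D$, then $y_W-y_{W'}\sim\mathcal N(0,A_D)$.
Hence $\EE\langle f_t,f_{t'}\rangle_{L^2}=(2\pi)^{-n/2}\Psi(t+t')$.
Using $\Psi(s+s')\ge\Psi(2s')$ and \eqref{eq:psi}, we get
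\[
\EE\|f_s-f_{s'}\|_{L^2}^2\le(2\pi)^{-n/2}\big(\Psi(2s)-\Psi(2s')\big)\le\tfrac19\,\EE\|f_{s'}\|_{L^2}^2 .
\]
Fix gains for which $\|f_s-f_{s'}\|_{L^2}^2\le\frac19\|f_{s'}\|_{L^2}^2$.

Let $U$ be the set of points at distance more than $\epsilon$ from every $y_W$.
For $\|z\|>\epsilon$,
\[
\frac{\varphi_s(z)}{\varphi_{s'}(z)}\le(s'/s)^{n/2}e^{-\epsilon^2/(4s)}\le2^Ne^{-2N}\le\tfrac13 .
\]
So $f_{s'}-f_s\ge\frac23f_{s'}$ on $U$, and $\int_Uf_{s'}^2\le\frac14\int f_{s'}^2$.
After normalization, $f_{s'}^2$ is a mixture of Gaussian densities with covariance $\frac{s'}2I$.
Hence, for some center $c$, the law $\mathcal N(c,\frac{s'}2I)$ gives $U$ probability at most $1/4$.

\paragraph{Step 4: removing the holes.}
Let $\gamma_j=\mathcal N(0,2^{-j-1}s'I)$ and $Z_0=\{y_W-c:W\in\{0,1\}^\Omega\}$.
We choose vectors $z_1,\dots,z_m$ in turn, and set $Z_j=Z_{j-1}+\{-z_j,z_j\}$.
Let $U_j$ be the set of points at distance more than $\epsilon$ from $Z_j$.
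Then $\gamma_0(U_0)\le1/4$, and $x\in U_j$ exactly when both $x+z_j$ and $x-z_j$ lie in $U_{j-1}$.

If $x$ and $z_j$ are independent with law $\gamma_j$, then $x+z_j$ and $x-z_j$ are independent with law $\gamma_{j-1}$.
We can therefore fix $z_j$ so that $\gamma_j(U_j)\le\gamma_{j-1}(U_{j-1})^2$.
This yields $\gamma_m(U_m)\le4^{-2^m}\le4^{-N}$, where $\gamma_m=\mathcal N(0,\varrho^2I)$.

Let $\|x\|\le\varrho$.
The ball of radius $\epsilon$ around $x$ contains a cube of side $2\epsilon/\sqrt n$ and lies within distance $2\varrho$ of the origin.
Its $\gamma_m$-measure is thus at least
\[
e^{-2}\Big(\frac{2\epsilon}{\varrho\sqrt{2\pi n}}\Big)^n\ge e^{-2}s^{n/2}\ge e^{-2}2^{-N}>4^{-N}.
\]
So this ball is not contained in $U_m$, and $x$ is within $2\epsilon$ of $Z_m$.

Finally, choose the gains of the reserved bases so that
\[
\sum_{i\in Q_0}g_iv_i=-c-\sum_{j=1}^mz_j,\qquad\sum_{i\in Q_j}g_iv_i=2z_j\quad(1\le j\le m).
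\]
Keeping $Q_0$ switched on, and switching each other $Q_j$ as a group, realizes every point of $Z_m$ as a Boolean output.
After all gains are divided by $\varrho$, the outputs approximate the unit ball within $2\epsilon/\varrho$.
By \eqref{eq:ratio}, this is the claim for the norm $\|\cdot\|_{\Sigma^{-1}}$.
Returning to the Euclidean norm multiplies the ratio of the two radii by at most $\sqrt\chi$. \qed

\section{Proof of Proposition \ref{prop:need}}

In (a) and (b), let $u$ be the cosine of the angle between $r_{k-1}$ and $\mathrm{sign}(g^{(k)})\,a_{l(k)}$, with $\mathrm{sign}(0)=1$.
Given the past and the gains, $u$ is distributed as one coordinate of a uniform unit vector.

\paragraph{(a)}
With probability at least $1-2Ne^{-n/8}$, we have $|u|\le1/2$ at every epoch.
Every accepted flip then leaves $\|r_k\|\ge|g^{(k)}|\sqrt{1-u^2}\ge\frac12\min_i|g_i|$.
If $\|r_N\|<1/2$, then some flip was accepted and $\max_i|g_i|\ge1/(2N)$.
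Hence $\|r_N\|\ge1/(4N\Gamma)$ in all cases.

\paragraph{(b)}
We may assume that the gains are not almost surely zero.
Put $X_k=-\ln\|r_k\|$, $\xi=|g^{(k)}|/\|r_{k-1}\|$ and $w=(2\xi u-\xi^2)_+$.
Then $w\le u^2$, and $w>0$ forces $\xi<2|u|$. Therefore
\[
e^{X_k-X_{k-1}}-1=(1-w)^{-1/2}-1\le\frac{2\min\{\xi|u|,\ |u|^3/\xi\}}{\sqrt{1-u^2}} .
\]
The density of $u$ is proportional to $(1-u^2)^{(n-3)/2}$, so $\EE[|u|^j(1-u^2)^{-1/2}]\le Cn^{-j/2}$ for $j=1,3$.
Consequently
\[
\EE_{k-1}\big[e^{X_k-X_{k-1}}-1\big]\le\frac Cn\,\psi(X_{k-1}),\qquad
\psi(x)=\EE\,e^{-|x+\ln(\sqrt n|g|)|}.
\]
The function $\psi$ is positive, has integral at most $2$, and satisfies $\psi(x+t)\ge e^{-t}\psi(x)$ for $t\ge0$.
Put $\Xi(x)=\int_0^x1/\psi$.
Then $\Xi(x+t)-\Xi(x)\le(e^t-1)/\psi(x)$, so $\EE\,\Xi(X_N)\le CN/n$.
By Cauchy--Schwarz, $X_N^2\le2\,\Xi(X_N)$, and the claim follows.

\paragraph{(c)}
An accepted flip has $|g^{(k)}|\le2\|r_{k-1}\|\le2$.
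Also $\sum_i|a_i^\top\T|\le N(\T^\top\Sigma\T)^{1/2}\le1/4$.
Hence $\T^\top y(W^{(N)})\le1/2$, and $\|r_N\|\ge1/2$. \qed

\end{document}
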